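# Correlation Clustering from One Round of Locally Private Neighborhood Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the additive error of correlation clustering under non-interactive local differential privacy. In our protocol, each of the $n$ vertices of a graph sends $O(\log n)$ noisy numbers, the main ingredient being a MinHash sketch of its neighborhood. From these numbers, an untrusted curator computes in polynomial time a graph in which every clustering has its original cost, up to a factor $1\pm\gamma$ and an additive error $O_\gamma(n\log n/\varepsilon^2)$. The protocol satisfies pure $\varepsilon$-differential privacy, and every non-private approximation ratio carries over to it. A lower bound shows that the additive error is optimal in both $n$ and $\varepsilon$. Earlier guarantees with near-linear error required a trusted curator.

## 1 Introduction

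Contact lists, friendships and transactions form graphs that no single party should have to see. Still, one often wants to know which groups such a graph contains. *Correlation clustering* [6] is a standard formulation of this unsupervised learning task. It asks for a partition of the vertices with few edges between clusters and few non-edges inside them.

Differential privacy [13] limits what a result reveals about any one edge. Bun, Eliáš and Kulkarni [8] began the study of private correlation clustering, and later work reduced the additive error to $n\cdot\mathrm{polylog}\,n$ [10, 14]. These near-linear bounds need a curator who holds the whole graph. In the *local* model, each vertex randomizes its own adjacency list before anyone else sees it. The known route there is to perturb every pair of vertices separately, which gives an error polynomially larger than $n$. Improving it appears computationally hard: after the perturbation, a cluster of size well below $\sqrt n$ resembles a planted clique. To our knowledge, it was open whether near-linear error is possible in the local model in polynomial time.

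This paper shows that it is, with a single short message per vertex. We use the idea behind the private Jaccard sketches of Aumüller, Bourgeat and Schmurr [5]. Users first compress their sets with *shared* MinHash functions. They then add only as much noise as is needed to hide the few sketch entries that one item can change. The resulting error does not depend on the size of the universe. Applied to neighborhoods, such sketches make clusters of logarithmic size visible (Section 3.1).

Similarities directly reveal only clusters that are almost cliques. To handle the rest of the graph, the curator maintains a guess for every neighborhood. It finds vertices whose guesses are wrong in similar ways and corrects them by averaging (Section 4). All of this is post-processing of the first and only messages. The outcome is a synthetic graph that preserves the cost of every clustering (Theorem 1). In particular, one obtains in polynomial time a clustering of cost at most
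$$1.387\cdot \mathrm{OPT}+O(n\log n/\varepsilon^2).$$
Theorem 2 in Section 5 shows that no one-round protocol has a smaller additive error, whatever its approximation ratio and running time. Section 6 compares these results with earlier work.

## 2 (Local) Differential Privacy on Graphs

Let $G$ be a simple graph on $V=[n]$. User $u$ knows its closed neighborhood $N(u)\ni u$. We write $x_u\in\{0,1\}^V$ for its indicator vector and $d_u=|N(u)|$.

**Definition 1 (cf. [27]).** In a *one-round protocol*, there is a public random string $R$ independent of $G$. Each user $u$ sends a message $Z_u$ computed from $x_u$, $R$ and private coins. The protocol is *$(\varepsilon,\delta)$-LDP* if for every $u$, all inputs $x_u,x_u'$ that differ in one position, and every event $E$,
$$\Pr[(R,Z_u(x_u))\in E]\le e^{\varepsilon}\Pr[(R,Z_u(x'_u))\in E]+\delta .$$

An edge is known to two users, so the full transcript of an $(\varepsilon,0)$-LDP protocol is $2\varepsilon$-differentially private with respect to one edge.

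## 3 Basic Setup

A clustering $\mathcal C$ is a partition of $V$, and $\mathcal C(u)$ is the cluster of $u$. Let $X^{\mathcal C}_{uv}=1$ if $\mathcal C(u)=\mathcal C(v)$, and $X^{\mathcal C}_{uv}=0$ otherwise. For weights $W_{uv}\in[0,1]$ on unordered pairs of distinct vertices, define
$$\mathrm{cost}_W(\mathcal C)=\sum_{\{u,v\}}|W_{uv}-X^{\mathcal C}_{uv}|=\sum_{\{u,v\}}\big(W_{uv}(1-2X^{\mathcal C}_{uv})+X^{\mathcal C}_{uv}\big).$$
We identify a graph with its 0/1 weights. Thus
$$\mathrm{cost}_G(\mathcal C)=\tfrac12\sum_u|N(u)\triangle\mathcal C(u)|,\qquad \mathrm{OPT}=\min_{\mathcal C}\mathrm{cost}_G(\mathcal C).$$
For a vector $y$ and a set $S$, let $y(S)=\sum_{i\in S}y(i)$. The Jaccard similarity is $J(S,S')=|S\cap S'|/|S\cup S'|$. The Jaccard distance $\rho=1-J$ is a metric on nonempty sets.

**Building Blocks.** The Laplace mechanism [13] adds independent $\mathrm{Lap}(\Delta/\varepsilon_0)$ noise to each coordinate of a function with $\ell_1$-sensitivity $\Delta$. It is $\varepsilon_0$-private, and the budgets of several releases add up. We also use Bernstein's inequality: a sum of independent centered variables, each bounded by $b$ in absolute value and with total variance $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\sigma^2+2bt/3))$.

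**Parameters.** Fix $\varepsilon,\gamma\in(0,1]$ and a sufficiently large absolute constant $C$. Set
$$\beta=\frac{\gamma}{20000},\qquad \lambda=\beta^3,\qquad \eta=\lambda^3,\qquad \kappa=\frac{\eta}{16},\qquad T=\Big\lceil\frac{8}{\lambda\eta^2}\Big\rceil,\qquad \varepsilon_0=\frac{\varepsilon}{2T+5},$$
$$k=\lceil C\kappa^{-3}\ln n\rceil,\qquad w=\lceil\varepsilon_0^{-2}\rceil,\qquad M=kw,\qquad \tau=16M/\kappa^2 .$$
Then $\tau=O(\gamma^{-87}\varepsilon^{-2}\log n)$. Our additive error will be $10\tau n$. Any graph achieves this if $\tau>n$, so in Sections 3 and 4 we assume $\tau\le n$.

### 3.1 Neighborhood Similarity via Noisy MinHash

We modify the `NoisyMinHash` mechanism of [5] in two ways. First, we take minima in disjoint bins [22, 23], so that one item affects only one hash value. Second, we add up $w$ one-bit hash values [21] before adding noise, so that signal and noise have the same magnitude.

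The public randomness consists of a uniformly random order of $V$ and, for each element independently, a uniform bin in $[M]$ and a uniform sign. For a set $S$, let $b_j(S)$ be the sign of the first element of $S$ in bin $j$, or $0$ if there is none. Divide the bins into $k$ blocks of $w$ bins. The *MinHash sketch* of $S$ is
$$Y_i(S)=\sum_{j\in\text{block } i}b_j(S)+\mathrm{Lap}(2/\varepsilon_0),\qquad i\in[k].$$
Let $\bar Y_i$ be $Y_i$ clipped to $[-\Lambda\sqrt w,\Lambda\sqrt w]$, where $\Lambda=1000/\kappa$. The estimate $\hat J(S,S')$ is $\frac1M\sum_i\bar Y_i(S)\bar Y_i(S')$, clipped to $[0,1]$.

**Lemma 1.** *Let $S,S'$ be fixed sets with $|S\cup S'|\ge\kappa\tau/2$, sketched with the same public randomness and independent noise. With probability at least $1-n^{-10}$, we have $|\hat J(S,S')-J(S,S')|\le\kappa$.*

*Proof.* Let $U=S\cup S'$, so $|U|\ge 8M/\kappa$, and let $J=J(S,S')$. We bound four errors by $\kappa M/4$ each.

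Let $M'$ be the number of bins that meet $U$. A union bound over sets of bins gives
$$\Pr[M-M'>\kappa M/4]\le 2^M(1-\kappa/4)^{|U|}\le e^{-M}.$$

Call a bin *matching* if $S$ and $S'$ have the same first element in it. This happens exactly when the first element of $U$ in the bin lies in $S\cap S'$. By symmetry, given $M'$, the first elements of $U$ in the bins form a uniformly random $M'$-subset of $U$. The number $F$ of matching bins is therefore hypergeometric with mean $JM'$. Hoeffding's inequality for sampling without replacement [18] gives $\Pr[|F-JM'|>\kappa M/4]\le 2e^{-\kappa^2M/8}$.

Now condition on the bins and the order. The pairs $(Y_i,Y_i')=(Y_i(S),Y_i(S'))$ are independent for different $i$, since they involve disjoint sets of signs. Moreover, $\sum_i\mathrm E[Y_iY_i']=F$. The noise has second moment at most $8w$ and fourth moment at most $384w^2$. Hence
$$\mathrm E[Y_i^4]\le 3w^2+48w^2+384w^2\le(5\sqrt w)^4,$$
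and likewise for $Y_i'$. Since $|Y_i-\bar Y_i|\le Y_i^2/(\Lambda\sqrt w)$, Hölder's inequality yields
$$\big|\mathrm E[Y_iY_i']-\mathrm E[\bar Y_i\bar Y_i']\big|\le \frac{2(5\sqrt w)^3}{\Lambda\sqrt w}=\frac{\kappa w}{4}.$$
So clipping moves the expectation of the sum by at most $\kappa M/4$.

Finally, each $\bar Y_i\bar Y'_i$ is bounded by $\Lambda^2w$ and has variance at most $625w^2$. By Bernstein's inequality, their sum deviates from its mean by more than $\kappa M/4$ with probability at most $2e^{-\Omega(\kappa^3k)}$. For large $C$, the three failure probabilities add up to at most $n^{-10}$. ∎

The curator can sketch any set it knows. Lemma 1 thus also compares a user's neighborhood with a set of the curator's choice, provided the choice is independent of that sketch and its public randomness.

### 3.2 Averages and Costs via Noisy CountSketch

Our second tool is CountSketch [9], with *separate* hash functions for each user. User $v$ has public, independent, uniformly random functions $g_v\colon V\to[k]$ and $s_v\colon V\to\{\pm1\}$. They define the linear map
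$$(\Pi_vx)(j)=\sum_{i:\,g_v(i)=j}s_v(i)x(i).$$
The *count sketch* of $v$ is $y_v=\Pi_vx_v+\xi_v$, where $\xi_v$ has $k$ independent $\mathrm{Lap}(1/\varepsilon_0)$ entries.

**Lemma 2.** *Each of the following estimates can be computed from one count sketch per user, and succeeds with probability at least $1-n^{-10}$.*

*(a) Fix $i\in V$, $D\ge\tau$, and $P\subseteq V$ with $|P|\ge\eta D$ and $d_v\le D$ for all $v\in P$. Then $\frac1{|P|}\sum_{v\in P}x_v(i)$ can be estimated within $\kappa$.*

*(b) Fix a clustering $\mathcal C$. Then $\mathrm{cost}_G(\mathcal C)$ can be estimated within $2\kappa\,\mathrm{cost}_G(\mathcal C)+\tau n$.*

*Proof.* (a) Use $\frac1{|P|}\sum_{v\in P}s_v(i)\,y_v(g_v(i))$, and condition on all $g_v(i)$ and $s_v(i)$. The error, multiplied by $|P|$, consists of a collision part and a noise part. Let $t=\kappa|P|/2$.

The collision part is a sum of at most $|P|D$ independent centered variables in $[-1,1]$, each with variance $1/k$. Since $D\ge k$, Bernstein's inequality bounds the probability that it exceeds $t$ in absolute value by $2e^{-\kappa^2|P|k/(12D)}\le 2e^{-\kappa^3k}$.

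The noise part is a sum of $|P|$ independent Laplace variables. Each has moment generating function at most $e^{2a^2/\varepsilon_0^2}$ at $|a|\le\varepsilon_0/2$. Taking $a=\kappa\varepsilon_0^2/8$ bounds the corresponding probability by $2e^{-\kappa^2\varepsilon_0^2|P|/32}$. This is at most $2e^{-8\kappa k}$, because $|P|\ge\eta\tau\ge256k/(\kappa\varepsilon_0^2)$.

(b) Let $z_v=x_v-\mathbf 1_{\mathcal C(v)}$ and $e_v=\|z_v\|_2^2$, so that $\sum_ve_v=2\,\mathrm{cost}_G(\mathcal C)$. The curator knows $y_v-\Pi_v\mathbf 1_{\mathcal C(v)}=\Pi_vz_v+\xi_v$. Following [2], let $\hat e_v$ be the squared norm of this vector minus $2k/\varepsilon_0^2$, clipped to $[0,n]$.

The variable $\|\Pi_vz_v\|_2^2$ has mean $e_v$ and variance at most $2e_v^2/k$. Each noise entry has variance at most $2w$. Expanding the square gives
$$\mathrm E|\hat e_v-e_v|\le\sqrt{2/k}\,e_v+2\sqrt{2we_v}+4M\le\kappa e_v+8M/\kappa=\kappa(e_v+\tau/2).$$
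The variables $|\hat e_v-e_v|/n$ are independent and lie in $[0,1]$. A sum $X$ of such variables satisfies $\mathrm E[e^X]\le e^{2\mathrm E[X]}$, so $\Pr[X\ge2\mathrm E[X]+10\ln n]\le n^{-10}$. Outside this event,
$$\sum_v|\hat e_v-e_v|\le2\kappa\sum_ve_v+\kappa\tau n+10n\ln n .$$
Hence $\frac12\sum_v\hat e_v$ has the claimed accuracy. ∎

## 4 LDP Synthetic Graphs via Neighborhood Sketches

We now describe the protocol. The users act once, and all later steps are carried out by the curator.

**Preprocessing.** User $u$ sends $\hat d_u=d_u+\mathrm{Lap}(1/\varepsilon_0)$, together with $T+3$ MinHash sketches of $N(u)$ and $T+1$ count sketches. Different copies use independent randomness.

**Lemma 3.** *The protocol is $(\varepsilon,0)$-LDP, even for every fixed value of the public randomness.*

*Proof.* Changing one position of $x_u$ changes $d_u$ by 1. In each MinHash sketch it changes at most one value $b_j$, by at most 2. In each count sketch it changes one entry by 1. So each of the $2T+5$ parts of the message is an $\varepsilon_0$-private Laplace mechanism. ∎

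**Similarity Estimation.** The curator uses the first MinHash copy to estimate $J(N(u),N(v))$ for all $u\ne v$. Every later batch of estimates uses a *fresh* copy, which is independent of everything that determined the batch. Lemmas 1 and 2 therefore apply conditionally on the past.

There will be $O(n^4)$ estimates in total. Also, $|\hat d_u-d_u|\le\kappa\tau/2$ fails with probability at most $e^{-k}$. So with probability $1-O(n^{-6})$, all degrees and estimates have the stated accuracy. We assume this event through Lemma 7. If some step is undefined because the event fails, the curator outputs the empty graph.

Define the *scale* $D_u=\hat d_u+2\tau$, and write $D(S)=\sum_{u\in S}D_u$. Then
$$d_u+\tau\le D_u\le d_u+3\tau. \tag{1}$$
We have $|N(u)\cap S|=(d_u+|S|)\,\varphi(J(N(u),S))$, where $\varphi(J)=J/(1+J)$ is 1-Lipschitz with values in $[0,\frac12]$. The curator estimates the intersection by substituting $\hat d_u$ and $\hat J$, and also $\hat d_v$ for $|S|$ if $S=N(v)$.

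The noisy degrees contribute an error of at most $\kappa\tau/2$. The estimate $\hat J$ contributes at most $\kappa(d_u+|S|)$ if Lemma 1 applies. Otherwise both sets are smaller than $\kappa\tau/2$, and it contributes at most $\kappa\tau/2$. In both cases,
$$|N(u)\cap S|\ \text{ is estimated within }\ \kappa(D_u+|S|). \tag{2}$$
For a known vector $m\in[0,1]^V$, we have $\langle x_u,m\rangle=\int_0^1|N(u)\cap\{m>t\}|\,dt$. Applying (2) to the at most $n$ nonempty level sets shows that
$$\langle x_u,m\rangle\ \text{ is estimated within }\ \kappa(D_u+m(V)). \tag{3}$$

### 4.1 Finding Near-Cliques

Let $\hat\rho(u,v)=1-\hat J(N(u),N(v))$ for $u\neq v$, and $\hat\rho(u,u)=0$. Define the ball $B_u=\{v:\hat\rho(u,v)\le3\beta\}$. Call $u$ a *center* if $|B_u|\ge\tau$ and a fresh estimate of $\rho(N(u),B_u)$ is at most $3\beta$.

The curator picks a maximal set of centers whose balls are pairwise disjoint. For each picked center $u$, it forms the *atom* $K_u=\{v:\hat\rho(u,v)\le9\beta\}$. Let $L$ be the set of vertices in no atom.

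**Lemma 4.** *The atoms are pairwise disjoint. Every vertex $v$ of an atom $K$ satisfies $|N(v)\triangle K|\le60\beta|K|$. Moreover, $D(L)\le6\,\mathrm{OPT}/\beta^2+5\tau n$.*

*Proof.* We use that $\rho(S,B)\le r\le\frac12$ implies $|S\cap B|\ge|B|/2$ and $|S\triangle B|\le2r|B|$.

A center $u$ has $\rho(N(u),B_u)\le4\beta$ and hence $d_u\ge\tau/2$. So all values $\hat\rho(u,\cdot)$ are accurate within $\kappa\le\beta$. For a picked center $u$, the triangle inequality gives
$$\rho(N(v),B_u)\le8\beta\ \text{ for } v\in B_u,\qquad \rho(N(v),B_u)\le14\beta\ \text{ for } v\in K_u .$$
A vertex in two atoms would put two disjoint balls at distance at most $28\beta<1$, which is impossible.

At most $16\beta|B_u|^2$ edges leave $B_u$, and each $v\in K_u\setminus B_u$ receives at least $|B_u|/2$ of them. Thus $|K_u\setminus B_u|\le32\beta|B_u|$. Since $B_u\subseteq K_u$, each $v\in K_u$ satisfies $|N(v)\triangle K_u|\le(28+32)\beta|K_u|$.

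Next, every center $u'$ lies in an atom. By maximality, $B_{u'}$ meets $B_u$ for some picked $u$. Then $\rho(N(u),N(u'))\le8\beta$, so $u'\in K_u$.

To bound $D(L)$, fix an optimal clustering $\mathcal C^*$. For a cluster $S$, let $e(S)=\sum_{u\in S}|N(u)\triangle S|$, so that $\sum_Se(S)=2\,\mathrm{OPT}$. Call $S$ *tight* if $|S|\ge2\tau$ and $e(S)\le\beta^2|S|^2/2$. Call $u\in S$ *typical* if $|N(u)\triangle S|\le\beta|S|$.

We claim that a typical vertex $u$ of a tight cluster $S$ is a center. Since $d_u\ge\tau$, its estimates are accurate. So $B_u$ contains all typical vertices of $S$, and these are all but at most $\beta|S|/2$ of its vertices. Each $v\in B_u\setminus S$ has $\rho(N(v),S)\le5\beta$ and hence at least $|S|/2$ neighbors in $S$. There are at most $2e(S)/|S|\le\beta|S|/2$ such vertices. Therefore $|B_u\triangle S|\le\beta|S|$. This gives $|B_u|\ge\tau$ and $\rho(N(u),B_u)\le2\beta$, proving the claim.

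So $L$ contains no typical vertex of a tight cluster. Consider the sum $\sum_{u\in L}|\mathcal C^*(u)|$.

- Clusters of size below $2\tau$ contribute at most $2\tau n$ together.
- Any other cluster $S$ that is not tight contributes at most $|S|^2\le2e(S)/\beta^2$.
- A tight cluster $S$ contributes only through atypical vertices, hence at most $e(S)/\beta$.

The sum is thus at most $2\tau n+4\,\mathrm{OPT}/\beta^2$. The lemma follows from $d_u\le|\mathcal C^*(u)|+|N(u)\triangle\mathcal C^*(u)|$ and (1). ∎

### 4.2 Learning the Remaining Neighborhoods

By Lemma 4, we can afford an error that is a small fraction of $D(L)$. For $u\in L$ and an atom $K$, the curator takes a fresh estimate of $|N(u)\cap K|$ and subtracts $\kappa(D_u+|K|)$. It replaces a negative result by 0 and divides by $|K|$. By (2), the resulting density $p_{u,K}\in[0,1]$ satisfies
$$0\le|N(u)\cap K|-p_{u,K}|K|\le2\kappa(D_u+|K|). \tag{4}$$
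Consequently, the convex set
$$Q_u=\Big\{m\in[0,1]^V:\ m(V)\le D_u,\ \ m(L)\le D_u-\sum_Kp_{u,K}|K|\Big\}$$
contains both $0$ and $x_u$.

The curator maintains a guess $m_u\in Q_u$ for each $u\in L$, starting from $m_u=0$. The unknown *residual* $r_u=x_u-m_u$ always satisfies $\|r_u\|_\infty\le1$ and $\|r_u\|_1\le2D_u$. Fix a total order $\prec$ on $L$ in which the scales are nondecreasing. The curator repeats the following steps at most $T$ times.

1. For all $v\prec u$, estimate
$$\langle r_u,r_v\rangle=\langle x_u,x_v\rangle-\langle x_u,m_v\rangle-\langle x_v,m_u\rangle+\langle m_u,m_v\rangle .$$
Use (2) for the first term, and (3) with a fresh MinHash copy for the next two. The total error is at most $6\kappa D_u\le\eta D_u$.
2. Let $P_u$ be the set of $v\prec u$ whose estimate is at least $2\eta D_u$. Call $u$ *active* if $|P_u|\ge\eta D_u$. If the active vertices have total scale at most $\lambda D(L)$, stop.
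3. For each active $u$, let $z_u=\frac1{|P_u|}\sum_{v\in P_u}r_v$. Estimate every coordinate of $z_u$ within $\kappa$, using Lemma 2(a) with a fresh copy. Move each estimate towards 0 by $\kappa$, stopping at 0, and call the result $z_u'$.
4. Simultaneously for all active $u$, replace $m_u$ by the Euclidean projection of $m_u+\frac\eta4z'_u$ onto $Q_u$.

**Lemma 5.** *The procedure stops in Step 2 within $T$ iterations.*

*Proof.* Let $u$ be active. Then $\langle r_u,z_u\rangle\ge\eta D_u$, $\|z_u\|_\infty\le1$ and $\|z_u\|_1\le2D_u$. In each coordinate, $|z'_u|\le|z_u|$ and $|z_u'-z_u|\le2\kappa$. It follows that
$$\|z'_u\|_2^2\le2D_u,\qquad\langle r_u,z_u'\rangle\ge\eta D_u-4\kappa D_u\ge\eta D_u/2 .$$
Projection onto $Q_u$ does not increase the distance to $x_u\in Q_u$. So the new residual has squared norm at most
$$\big\|r_u-\tfrac\eta4z_u'\big\|_2^2\le\|r_u\|_2^2-\frac{\eta^2D_u}{4}+\frac{\eta^2D_u}{8}=\|r_u\|_2^2-\frac{\eta^2D_u}8 .$$
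The potential $\sum_{u\in L}\|r_u\|_2^2$ starts at no more than $D(L)$. Each iteration that does not stop lowers it by more than $\lambda\eta^2D(L)/8$. There are thus fewer than $8/(\lambda\eta^2)$ such iterations. ∎

From now on, $m_u$ and $r_u$ denote the final vectors. The next lemma says that no clustering can exploit what remains unknown.

**Lemma 6.** *For every partition $\mathcal S$ of $L$,*
$$\sum_{S\in\mathcal S}\Big|\sum_{u\in S}r_u(S)\Big|\le4\lambda\Big(D(L)+\sum_{S\in\mathcal S}|S|^2\Big).$$

*Proof.* Both $x_u(S)$ and $m_u(S)$ lie between $0$ and $\min(D_u,|S|)$, so $|r_u(S)|\le\min(D_u,|S|)$. Hence the vertices that are active in the last iteration contribute at most $\lambda D(L)$ in total. The same holds for the vertices $u\in S$ with $|S|\le\lambda D_u$.

Let $S^\circ$ be the rest of $S$, and let $u\in S^\circ$. Fewer than $\eta D_u$ vertices $v$ lie in $P_u$, and each has $\langle r_u,r_v\rangle\le2D_u$. Every other $v\prec u$ has $\langle r_u,r_v\rangle\le3\eta D_u$. Using $\eta D_u\ge1$, $D_u<|S|/\lambda$ and $\eta=\lambda^3$, we get
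$$\Big\|\sum_{u\in S^\circ}r_u\Big\|_2^2\le\sum_{u\in S^\circ}\big(2D_u+4\eta D_u^2+6\eta D_u|S|\big)\le12\lambda^2D(S)\,|S| .$$
By Cauchy–Schwarz,
$$\Big|\sum_{u\in S^\circ}r_u(S)\Big|\le\sqrt{12}\,\lambda\sqrt{D(S)\,|S|^2}\le2\lambda\big(D(S)+|S|^2\big).$$
Summing over $S$ completes the proof. ∎

### 4.3 Assembling the Graph

The curator defines weights on pairs of distinct vertices by
$$W_{uv}=\begin{cases}1&\text{if $u,v$ lie in the same atom,}\\0&\text{if $u,v$ lie in different atoms,}\\p_{u,K}&\text{if $u\in L$ and $v$ lies in the atom $K$,}\\ \frac12\big(m_u(v)+m_v(u)\big)&\text{if } u,v\in L.\end{cases}$$
Let $\mathcal K$ be the clustering that consists of the atoms and the singletons of $L$. Put $f(\mathcal C)=\mathrm{cost}_G(\mathcal C)-\mathrm{cost}_W(\mathcal C)$ and $\theta=4000\beta=\gamma/5$. We show that $f$ is almost constant and almost nonnegative.

**Lemma 7.** *Every clustering $\mathcal C$ satisfies*
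$$|f(\mathcal C)-f(\mathcal K)|\le\theta\,\mathrm{cost}_G(\mathcal C)+\tau n .$$
*Moreover, $f(\mathcal K)\ge-2\tau n$ and $\mathrm{cost}_W(\mathcal K)\le D(L)$.*

*Proof.* Let $\Delta=G-W$ and $c=\mathrm{cost}_G(\mathcal C)$. Then
$$f(\mathcal K)-f(\mathcal C)=2\sum_{\{u,v\}}\Delta_{uv}\big(X^{\mathcal C}_{uv}-X^{\mathcal K}_{uv}\big). \tag{5}$$
Set $\Psi=D(L)+2c$. We have $\sum_{u\in L}|\mathcal C(u)|\le\Psi$, and Lemma 4 gives $\Psi\le8c/\beta^2+5\tau n$.

Call a vertex $v$ of an atom $K$ *displaced* if $|N(v)\triangle\mathcal C(v)|\ge|K|/4$, and *settled* otherwise. We split the sum in (5) into four parts.

*Pairs with a displaced endpoint.* For $v\in K$, inequality (4) and Lemma 4 give
$$\sum_{u\ne v}|\Delta_{uv}|\le|N(v)\triangle K|+\sum_{u\in L}p_{u,K}\le120\beta|K|,$$
because at most $60\beta|K|^2$ edges leave $K$. Summed over all displaced vertices, the sizes of their atoms are at most $8c$. So these pairs have $\sum|\Delta_{uv}|\le960\beta c$.

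*Pairs of settled vertices.* A settled $v\in K$ has $|\mathcal C(v)\triangle K|<|K|/2$. Thus $\mathcal C(v)\cap K$ contains more than half of $K$ and more than half of $\mathcal C(v)$. It follows that two settled vertices share a cluster if and only if they share an atom. These pairs contribute 0.

*Pairs of a vertex $u\in L$ and a settled vertex.* Here $X^{\mathcal K}_{uv}=0$. If $\mathcal C(u)$ contains settled vertices, they are exactly the settled vertices of one atom $K$, and $|K|<2|\mathcal C(u)|$. By (4),
$$\Big|\sum_{v\in K}\Delta_{uv}\Big|\le2\kappa\big(D_u+2|\mathcal C(u)|\big).$$
Removing the displaced vertices from these sums changes their total by at most $960\beta c$. So this part is at most $6\kappa\Psi+960\beta c$ in absolute value.

*Pairs inside $L$.* Let $\mathcal S$ be the partition that $\mathcal C$ induces on $L$. Then $\sum_{S\in\mathcal S}|S|^2\le\Psi$. Since $\Delta_{uv}=\frac12(r_u(v)+r_v(u))$, this part equals $\frac12\sum_{S\in\mathcal S}\sum_{u\in S}(r_u(S)-r_u(u))$. By Lemma 6, it is at most $4\lambda\Psi+n/2$ in absolute value.

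Using $\kappa\le\lambda=\beta^3$, we conclude that
$$|f(\mathcal C)-f(\mathcal K)|\le3840\beta c+20\beta^3\Psi+n\le4000\beta c+\tau n .$$

For the remaining claims, note that $W$ agrees with $X^{\mathcal K}$ on pairs outside $L$, that is, pairs with both endpoints in atoms. These pairs contribute nothing to $\mathrm{cost}_W(\mathcal K)$ and a nonnegative amount to $f(\mathcal K)$.

On pairs that meet $L$, we have $X^{\mathcal K}=0$. Let $t\le D(L)$ be the number of edges between $L$ and $V\setminus L$. The total $G$-weight of these pairs is $\frac12\sum_{u\in L}(d_u-1)+\frac t2$. By the definition of $Q_u$ and (4), their total $W$-weight is at most
$$\frac12\sum_{u\in L}m_u(L)+\sum_{u\in L}\sum_Kp_{u,K}|K|\ \le\ \frac{D(L)}2+\frac12\sum_{u\in L}\sum_Kp_{u,K}|K|\ \le\ \frac{D(L)+t}2 .$$
Hence $\mathrm{cost}_W(\mathcal K)\le D(L)$, and (1) gives $f(\mathcal K)\ge-n(3\tau+1)/2\ge-2\tau n$. ∎

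It remains to put the missing cost $f(\mathcal K)$ back. The curator spreads it evenly over all pairs, so that every clustering pays it. It estimates $\mathrm{cost}_G(\mathcal K)$ by Lemma 2(b) with the last count sketch and subtracts $\mathrm{cost}_W(\mathcal K)$. Call the result $\hat f$. Let $q$ be $\hat f/\binom n2$ clipped to $[0,\theta/2]$, and set
$$W'_{uv}=(1-2q)W_{uv}+q .$$
The output graph $\tilde G$ contains each pair $\{u,v\}$ independently with probability $W'_{uv}$.

**Utility Analysis.** We can now state the main result.

**Theorem 1.** *Let $\varepsilon,\gamma\in(0,1]$. There is a one-round $(\varepsilon,0)$-LDP protocol in which each user sends $\gamma^{-O(1)}\log n$ numbers and the curator outputs a simple graph $\tilde G$. For every $G$, with probability at least $1-n^{-2}$, all clusterings $\mathcal C$ satisfy*
$$\big|\mathrm{cost}_{\tilde G}(\mathcal C)-\mathrm{cost}_G(\mathcal C)\big|\le\gamma\,\mathrm{cost}_G(\mathcal C)+O\Big(\frac{n\log n}{\gamma^{87}\varepsilon^2}\Big).$$
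*For fixed $\gamma$, the users and the curator run in time polynomial in $n$.*

*Proof.* Privacy is Lemma 3. All steps are elementary except for the projections, which are convex quadratic programs. Assume that all estimates are accurate.

We first bound the error of $\hat f$. An optimal clustering $\mathcal C^*$ has $f(\mathcal C^*)\le\mathrm{OPT}$. By Lemmas 7 and 4,
$$\mathrm{cost}_G(\mathcal K)=\mathrm{cost}_W(\mathcal K)+f(\mathcal K)\le D(L)+2\,\mathrm{OPT}+\tau n\le8\,\mathrm{OPT}/\beta^2+6\tau n .$$
Lemma 2(b) now gives $|\hat f-f(\mathcal K)|\le\theta\,\mathrm{OPT}+2\tau n$.

Next we bound the effect of clipping. Consider the clustering into singletons and the clustering with a single cluster. Under any weights, their costs add up to $\binom n2$, so their $f$-values add up to 0. Applying Lemma 7 to both gives $f(\mathcal K)\le\frac\theta2\binom n2+\tau n$. Since also $f(\mathcal K)\ge-2\tau n$, the value $f(\mathcal K)$ is within $2\tau n$ of the interval $[0,\frac\theta2\binom n2]$. Therefore
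$$\Big|q\binom n2-f(\mathcal K)\Big|\le\theta\,\mathrm{OPT}+4\tau n .$$

Fix a clustering $\mathcal C$, and let $c=\mathrm{cost}_G(\mathcal C)$ and $\mu=\mathrm{cost}_{W'}(\mathcal C)$. Then $\mu=(1-2q)\,\mathrm{cost}_W(\mathcal C)+q\binom n2$. By Lemma 7, $\mathrm{cost}_W(\mathcal C)=c-f(\mathcal C)\le2c+3\tau n$. Hence
$$|c-\mu|\le\Big|f(\mathcal C)-q\binom n2\Big|+2q\,\mathrm{cost}_W(\mathcal C)\le(2\theta c+5\tau n)+\theta(2c+3\tau n)\le4\theta c+8\tau n .$$

Finally, $\mathrm{cost}_{\tilde G}(\mathcal C)$ is a sum of independent 0/1 variables with mean $\mu$. By Bernstein's inequality, it deviates from $\mu$ by more than $t=\beta\mu+6n\ln n/\beta$ with probability at most $2e^{-\beta t/3}\le2n^{-2n}$. We take a union bound over the at most $n^n$ clusterings. Since $\mu\le2c+8\tau n$ and $6\ln n/\beta\le\tau$, the total error is at most
$$(4\theta+2\beta)c+10\tau n\le\gamma c+10\tau n. \qquad ∎$$

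**Corollary 1.** *Suppose that correlation clustering has a polynomial-time $\alpha$-approximation for a constant $\alpha$. For every constant $\gamma>0$, a polynomial-time one-round $(\varepsilon,0)$-LDP protocol finds, with high probability, a clustering of cost at most $(\alpha+\gamma)\mathrm{OPT}+O(n\log n/\varepsilon^2)$. The same holds if both the algorithm and the optimum are restricted to a public family of clusterings.*

*Proof.* Apply Theorem 1 with a small constant $\gamma'$, let $\Gamma$ be its additive error, and run the algorithm on $\tilde G$. The output $\mathcal C$ satisfies
$$(1-\gamma')\,\mathrm{cost}_G(\mathcal C)-\Gamma\le\mathrm{cost}_{\tilde G}(\mathcal C)\le\alpha\big((1+\gamma')\mathrm{OPT}+\Gamma\big).\qquad ∎$$

García-Soriano and Schohn [16] achieve every constant $\alpha>1.3865$, which gives the ratio 1.387 stated in the introduction. For a fixed number of clusters, Giotis and Guruswami [17] achieve every constant $\alpha>1$.

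## 5 A Matching Lower Bound via Mutual Information

The hard instances are disjoint unions of cliques of size about $s$. A private message carries only $O(\varepsilon^2s)$ information about such a graph, whereas clustering it well requires $\Omega(\log n)$ information per vertex. All logarithms in this section are natural.

Fix an integer $h$ and let $s=n/h$. Give each vertex an independent uniform label $\sigma_u\in[h]$. Let $G_\sigma$ join all vertices with equal labels, so that $\mathrm{OPT}=0$.

**Lemma 8.** *In every one-round $(\varepsilon,\delta)$-LDP protocol run on $G_\sigma$,*
$$I(\sigma;R,Z_1,\dots,Z_n)\le ns\big(\varepsilon^2+\delta\ln(eh)\big).$$

*Proof.* The string $R$ is independent of $\sigma$, and the messages are independent given $\sigma$ and $R$. Also, $Z_u$ depends on $\sigma$ only through $x_u$. So the left-hand side is at most $\sum_uI(x_u;R,Z_u)$.

The entries $x_u(v)$ for $v\ne u$ are independent Bernoulli variables with mean $p=1/h$. By independence and the chain rule,
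$$I(x_u;R,Z_u)\le\sum_{v\ne u}I\big(x_u(v);R,Z_u\ \big|\ (x_u(i))_{i\ne v}\big).$$
Once the other entries are fixed, $x_u(v)\mapsto(R,Z_u)$ is an $(\varepsilon,\delta)$-private channel with a one-bit input. By [19] (see also [25]), every such channel is a post-processing of the following one. With probability $\delta$, it announces that it reveals the bit and does so. Otherwise it applies randomized response, which reports the true bit with probability $e^\varepsilon/(1+e^\varepsilon)$.

Revealing the bit gives information at most $p\ln(e/p)$. Let $P_0,P_1$ be the two output distributions of randomized response. With $P_0$ as the reference distribution, its information is at most
$$p\,\mathrm{KL}(P_1\|P_0)=p\,\varepsilon\tanh(\varepsilon/2)\le p\varepsilon^2 .$$
So each of the fewer than $n^2$ terms is at most $p(\varepsilon^2+\delta\ln(eh))$. ∎

**Lemma 9.** *If $s\ge32$ and $h\ge2^{12}$, every fixed clustering $\mathcal C$ satisfies*
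$$\Pr_\sigma[\mathrm{cost}_{G_\sigma}(\mathcal C)\le ns/64]\le h^{-n/12}.$$

*Proof.* Suppose the cost is at most $ns/64$. Then at most $n/4$ vertices have $|N(u)\triangle\mathcal C(u)|>s/8$. At most $hs/2=n/2$ vertices have $|N(u)|<s/2$. For each of the remaining vertices, of which there are at least $n/4$, the cluster $\mathcal C(u)$ has size at least $3s/8$ and $\sigma_u$ is its strict majority label.

There are at most $8n/(3s)\le n/12$ clusters of this size. So one can assign labels to these clusters such that at least $n/4$ vertices carry the label of their cluster. A union bound over assignments and vertex sets bounds the probability by $h^{n/12}\cdot2^n\cdot h^{-n/4}\le h^{-n/12}$. ∎

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all large $n$. Let $n^{-1/3}\le\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/\ln n$. For every one-round $(\varepsilon,\delta)$-LDP protocol that outputs a clustering, there is a graph with $\mathrm{OPT}=0$ on which the output costs at least $c\,n\ln n/\varepsilon^2$ with probability at least $1/2$.*

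*Proof.* Let $s_0=\ln n/(400\varepsilon^2)$ and $h=\lceil n/s_0\rceil$. For large $n$, we have $32\le s_0/2\le s\le s_0$ and $\max(2^{12},n^{1/4})\le h\le n/e$. By Lemma 8, the output $\hat{\mathcal C}$ satisfies
$$I(\sigma;\hat{\mathcal C})\le2ns\varepsilon^2\le\frac{n\ln n}{200}.$$

Let $\pi$ be the probability that $\mathrm{cost}_{G_\sigma}(\hat{\mathcal C})\le ns/64$. If $\sigma$ and $\hat{\mathcal C}$ were drawn independently from their marginals, Lemma 9 would bound this probability by $n^{-n/48}$. The data processing inequality for KL divergence, applied to the indicator of this event, gives
$$I(\sigma;\hat{\mathcal C})\ge\pi\cdot\frac{n\ln n}{48}-\ln2 .$$
Thus $\pi\le0.24+o(1)<1/2$. For some fixed $\sigma$, the cost therefore exceeds $ns/64\ge ns_0/128$ with probability at least $1/2$. ∎

**Comparing the Two Bounds.** The hard graphs have $\mathrm{OPT}=0$, so no multiplicative factor can absorb the error. In the range of Theorem 2, the optimal additive error in one round is therefore
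$$\Theta(n\log n/\varepsilon^2),$$
for both pure and approximate privacy. A trusted curator with exponential time achieves $O(n\log n/\varepsilon)$ by the exponential mechanism [8], so the two models separate as $\varepsilon\to0$. For fixed $\varepsilon$ and $\delta\le n^{-2}$, even a trusted curator must incur error $\Omega(n\log n)$ [30]. At a constant privacy budget, giving up both the curator and interaction thus costs only a constant factor in the additive error.

## 6 Related Work

Bun, Eliáš and Kulkarni [8] obtained additive error $\tilde O(n^{1.75}/\varepsilon)$ by clustering a private synthetic graph, and Corollary 1 follows their scheme. Their mechanism for complete instances perturbs each pair independently, so it can be run locally. Liu [24] reduced the error of the synthetic graph approach to $\tilde O(n^{1.5})$.

The two earlier near-linear bounds both use a trusted curator and $\delta>0$. Cohen-Addad et al. [10] achieve $O(1)\cdot\mathrm{OPT}+O(n\log^2n\log(1/\delta)/\varepsilon^2)$. Their algorithm adds noise to the values $|N(u)\triangle N(v)|$, which no single user knows, and takes connected components of a subgraph of the true graph. Eliáš et al. [14] achieve $1.387\cdot\mathrm{OPT}+\tilde O(n)$ for constant $\varepsilon$ and $\delta=n^{-10}$, through a general method for releasing synthetic graphs. Corollary 1 has the same ratio with pure privacy and the optimal logarithmic factor, in one local round. The lower bound of [30] also uses instances with $\mathrm{OPT}=0$. The factor $\varepsilon^{-2}$ in Theorem 2 cannot hold in their central model.

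Our main sketch descends from the work of Aumüller, Bourgeat and Schmurr [5], which builds on MinHash [7, 21]. Binning is due to Li, Owen and Zhang [22]. Li and Li [23] observed that it gives pure privacy when combined with randomized response. They also correct a detail of the noise calibration in [5], on which our proofs do not depend. Noisy linear sketches for distances appear in [20, 28], and private CountSketch is analyzed in [26]. We claim little novelty for Lemmas 1 and 2. The new part is the reconstruction of all clustering costs from such sketches.

That reconstruction also draws on known ideas. Finding near-cliques by comparing neighborhoods is standard in correlation clustering [6, 11, 4], and our use of atoms follows preclustering [12]. The potential argument of Lemma 5 is in the style of weak regularity [15]. Certifying regularity through common neighbors goes back to [1], and averaging similar rows is used in graphon estimation [29]. Without privacy, Assadi, Khanna and Putterman [3] showed that graph sketches can match the best approximation ratio for correlation clustering, using graph sparsifiers.

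Our results concern unweighted instances in which every pair is labeled, and the protocol uses public randomness. The lower bound does not cover protocols with several rounds. We did not optimize the dependence on $\gamma$, and the present constants are far too large for practical use.
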